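# A Decidability Dichotomy for Nested Datatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested datatype is defined by recursion through a container, such as an array, a set or a queue. We determine which containers keep the first-order theories of such datatypes decidable. A container here is any structure that treats its elements symmetrically and in which each value is definable from finitely many elements. All recursive datatypes nested through a container have decidable theories if and only if the container has a decidable theory and has no *random access*, a combinatorial property that we define. If it has random access, one of these datatypes interprets true arithmetic. As a consequence, the first-order theory of ground terms over finitely many free symbols is decidable modulo exclusive or, and modulo abelian groups. We also characterize the containers for which the quantifier-free problem is decidable.

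## 1 Introduction

When a datatype is defined through arrays of itself, the plain combination of the two theories has models in which a value is stored inside itself. Hakak, Zohar, Reynolds, Barrett and Tinelli [7] exclude these models by a well-foundedness condition. Under a stable infiniteness assumption, they decide the quantifier-free formulas of the resulting theory. They leave open how to treat other containers and how to support quantifiers.

With quantifiers, the answer depends on the container. Ordinary datatypes have a decidable first-order theory [14]. So do finite sets of unstructured elements, but nesting them gives the hereditarily finite sets, and with them arithmetic. The cases in between have been studied one family at a time. We show that a single property of the container separates the two behaviors.

Our contributions, for containers as in Definition 1, are:

(i) **A dichotomy** (Theorem 7). Without random access, the theory of every recursive nested datatype reduces to the theory of the container. With random access, some nested datatype interprets $(\mathbb N,+,\times)$.

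(ii) **A characterization of quantifier-free decidability**, with or without random access (Theorem 9).

(iii) **Decidable instances** (Section 5), including terms modulo exclusive or, terms modulo abelian groups, and datatypes nested through double-ended queues with length constraints.

**Informal overview:** A container has random access if one formula can retrieve arbitrarily many elements from a stored value, using keys that do not already contain them. Nesting then makes it possible to quantify over finite sets of datatype values, which yields arithmetic.

The converse is the hard direction, because nesting can expose elements that no container operation reaches. Take finite sets with singletons and symmetric difference $\oplus$, and a constructor $h$ on sets. These set operations cannot pick out a member of a large set $b$. Yet the equation $b=a\oplus\{h(a)\}$ has at most one solution $a$, so it can pick out the member $h(a)$. We show that, without random access, every such self-referential description has finitely many solutions. We then show that these solutions carry all the first-order information that nesting adds.

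**Related work:** Decidability is known for term algebras [14, 4] and for certain quotients of them [5, 10]. It is also known for term algebras with queues [17], for unnested queues with lengths [23], and for several theories of feature trees [3, 21, 9]. Among these, Treinen's reduction of feature trees to their label theory [21] is closest to Theorem 7(a). Undecidability is known for terms modulo associativity and commutativity [19, 15] and for feature trees with feature variables [20]. To our knowledge, no criterion covering arbitrary containers was known.

Baader and Schulz [2] combine general solution domains for positive formulas, and Kepser [11] studies negation in their setting. Theorem 9 adapts their linear constant restrictions. We take supports and the freshness quantifier from Gabbay and Pitts [6]. Our confined sets and their orderings are modelled on the theory of open incidence structures [8, 1, 16]. Lemma 20 adapts the use of local ranks in simple theories [12].

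**Outline:** Section 2 defines containers. Section 3 defines nested datatypes and random access. Section 4 states the two characterizations, and Section 5 applies them. The longer proofs are in the appendix.

## 2 Preliminaries

We use many-sorted first-order logic with equality. A signature has finitely many sorts and a computable set of symbols. $\mathrm{Th}(M)$ is the set of sentences true in $M$.

**Definition 1 (Container).** A *container* is a $\Sigma$-structure $M$ with one or more distinguished *element sorts*. Their domains are countably infinite, and their members are called *atoms*. We require that:

1. every sort-preserving permutation of the atoms extends to an automorphism of $M$;
2. every value of $M$ is first-order definable from finitely many atoms.

All permutations below preserve sorts. By the second condition, the extension of a permutation is unique. Each value $a$ has a least finite set of atoms such that all permutations fixing this set pointwise fix $a$ [6]. This set is the *support* of $a$, and its members *occur* in $a$. Every value is definable from its support: in a defining formula, quantify the other parameters existentially over distinct atoms outside the support.

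Two atoms of the same sort that do not occur in $\bar w$ satisfy the same formulas $\varphi(x;\bar w)$, since swapping them fixes $\bar w$. So either all solutions of $\varphi(x;\bar w)$ occur in $\bar w$, or all atoms of that sort not occurring in $\bar w$ are solutions. We write $\exists^\infty x\,\varphi$ for the second case.

**Example 2.** The almost constant arrays from $\mathbb Z$ to atoms, with select, store and Presburger arithmetic, form a container. So do finite sets, bags and sequences of atoms with their usual operations. A container may have several such sorts. It may also have background sorts in which no atom occurs, and these may be finite.

## 3 Nested Datatypes over a Container

### 3.1 Declarations and structures

A declaration turns the element sorts into datatypes.

**Definition 3 (NDT structure).** A *declaration* over $M$ is a finite set of new *constructors* $c:\sigma_1\times\dots\times\sigma_k\to\alpha$. Here $\alpha$ is an element sort and the $\sigma_i$ are any sorts of $M$. We require it to be *recursive*: each element sort has a constructor that accepts some argument tuple in which an atom occurs.

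An *NDT structure* over $M$ is an expansion of $M$ by the constructors of a declaration such that:

1. every atom equals $c(\bar a)$ for exactly one constructor $c$ and tuple $\bar a$;
2. the relation given by "$y\prec c(\bar a)$ if $y$ occurs in $\bar a$" is well-founded.

Enumerations and other datatypes that involve no recursion can be treated as sorts of $M$.

**Example 4.** Over the arrays of Example 2, declare $\mathbf{emp}:\alpha$ and $\mathbf c:\mathbb Z\times\mathit{Array}\to\alpha$. This gives the running example of [7], in its standard model with integer indices and almost constant arrays. The formula $x=\mathbf c(j,a)\wedge x=\mathbf{select}(a,i)$ is unsatisfiable, since it implies $x\prec x$.

Testers are definable from constructors, and so are selectors with definable default values. We do not allow the unspecified selectors of SMT-LIB under quantifiers, because they make even ordinary datatypes undecidable [22].

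### 3.2 Random access

**Definition 5 (Random access).** Let $\rho(x;\bar k;\bar a)$ be a $\Sigma$-formula, with $x$ of an element sort. A *chain* of length $n$ for $\rho$ consists of a tuple $\bar a$, *keys* $\bar k_1,\dots,\bar k_n$ and atoms $x_1,\dots,x_n$ such that, for every $i$:

1. $\rho(x;\bar k_i;\bar a)$ has finitely many solutions $x$, and $x_i$ is one of them;
2. $x_i$ does not occur in $\bar k_1,x_1,\dots,\bar k_{i-1},x_{i-1},\bar k_i$.

$M$ has *random access* if some formula has chains of every finite length.

Keys may be empty, and subsequences of chains are chains. The definition refers only to the container.

**Example 6.** Arrays with integer indices have random access through $x=\mathbf{select}(a,k)$. Sets have it through $\{x\}\cup a=a$, and bags through $\exists b.\,a=\{x\}\uplus b$. Sequences have it through $\exists b,c.\,a=b\cdot x\cdot c$.

The atoms $x_i$ of a chain are distinct and occur in $\bar a$. Hence a container whose supports have bounded size has no random access.

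## 4 Decidability of Nested Datatypes

### 4.1 Quantified formulas

**Theorem 7 (Dichotomy).** *Let $M$ be a container with signature $\Sigma$.*

*(a) Suppose $M$ has no random access, and let $N$ be an NDT structure over $M$. Then $\mathrm{Th}(N)$ is Turing reducible to $\mathrm{Th}(M)$. Moreover, every formula is equivalent in $N$ to a Boolean combination of formulas*
$$\exists\bar y\,\bar v\,\Big(\psi\wedge\bigwedge_i y_i=c_i(\bar v_i)\Big),$$
*where $\psi$ is a $\Sigma$-formula.*

*(b) Suppose $M$ has random access. Then some NDT structure over $M$ interprets $(\mathbb N,+,\times)$.*

*Hence all NDT structures over $M$ have decidable theories if and only if $\mathrm{Th}(M)$ is decidable and $M$ has no random access.*

### 4.2 Quantifier-free formulas

Without quantifiers, what matters is whether a solver for the container can keep given atoms out of given values.

**Definition 8.** A *freshness sentence* is a sentence $Q_1v_1\dots Q_rv_r\,\psi$, where $\psi$ is a quantifier-free $\Sigma$-formula. Each $Q_i$ is $\exists$ or, if $v_i$ has an element sort, possibly $\exists^\infty$.

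**Theorem 9.** *Let $M$ be a container. Quantifier-free satisfiability is decidable in every NDT structure over $M$ if and only if the truth of freshness sentences in $M$ is decidable. For each NDT structure, the former problem reduces to the latter in nondeterministic polynomial time. Testers and SMT-LIB selectors are allowed here.*

Quantifier-free decidability of the container does not suffice.

**Example 10.** Let the values of a container sort be the pairs $(n,S)$, with $n\in\mathbb N$ and $S$ a finite set of atoms. The predicate $P_n$ tests the first component. The predicate $R(x,(n,S))$ means $x\notin S$ if the $n$th Turing machine halts in exactly $|S|$ steps, and $x\in S$ otherwise.

A conjunction of literals is satisfiable unless congruence closure finds a clash or two different $P_n$ hold of one value. This is because each set $S$ can be enlarged by unused atoms to avoid the exceptional size. But after nesting with a constructor $c$, the formula $P_n(a)\wedge R(c(a),a)$ is satisfiable exactly when the $n$th machine halts.

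## 5 Applications

For $R=\mathbb Z$ or $R=\mathbb Z/2$, let $\mathrm{Lin}_R$ be the container of finite $R$-linear combinations of atoms. Its operations are $0,+,-$ and the map $x\mapsto[x]$ from atoms to basis vectors. For $R=\mathbb Z/2$, these are the finite sets with symmetric difference.

Let $\mathrm{Deq}$ be the container of finite sequences of atoms. It has the empty sequence, insertion at either end, length, and Presburger arithmetic on $\mathbb Z$. Removal at either end is definable.

**Theorem 11.** *$\mathrm{Lin}_{\mathbb Z}$, $\mathrm{Lin}_{\mathbb Z/2}$ and $\mathrm{Deq}$ have decidable theories and no random access. Hence every NDT structure over one of them has a decidable theory.*

| Data structure | Every declaration is decidable | Some declaration interprets arithmetic |
|---|---|---|
| Finite sets, with singletons | symmetric difference | union |
| Bags, with singletons and sum | multiplicities in $\mathbb Z$ | multiplicities in $\mathbb N$ |
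| Sequences | access at both ends, length | concatenation |
| Arrays | finitely many named indices | integer indices |

*Table 1: Instances of the dichotomy.*

**Corollary 12.** *For every finite set of free function symbols, the algebra of ground terms modulo the axioms of exclusive or has a decidable first-order theory. The same holds modulo the axioms of abelian groups.*

*Proof.* If all free symbols are constants, the algebra is finite or is $\mathbb Z^k$ with named generators, and so is decidable. Otherwise, take as atoms the normal forms whose head symbol is free. The algebra is the free $R$-module on these atoms. The free symbols make it the module sort of an NDT structure over $\mathrm{Lin}_R$, where $\prec$ is well-founded by the size of normal forms. ∎

By contrast, already the $\exists^*\forall^*$ fragment is undecidable modulo associativity and commutativity alone [15].

**Corollary 13.** *Quantifier-free satisfiability is in NP for datatypes nested through finite sets with membership, Boolean operations and linear cardinality constraints. It is decidable for datatypes nested through sequences with concatenation and without length.*

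*Proof.* A freshness sentence amounts to a quantifier-free formula with constraints of the form "$x$ does not occur in $v$" (Appendix D). For sets these constraints are literals, and satisfiability is in NP [13].

For sequences, replace each disequation by the statement that one side is a proper prefix of the other, or that a common prefix is followed by distinct atoms. Guess the equalities between atom variables and treat their classes as letters. Erasing all other atoms preserves solutions. What remains is a system of word equations with regular constraints over a finite alphabet, and such systems are decidable [18]. ∎

## 6 Conclusion

For a container with a decidable theory, random access is the only way in which recursive nesting can make the first-order theory undecidable. Without quantifiers, the exact requirement is a solver for freshness sentences.

The procedure behind Theorem 7(a) enumerates proofs from a complete axiom system, and we give no complexity bound for it. Codatatypes, values with infinitely many distinct elements, and recursively defined functions such as size are outside our results.

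## References

1. A.-M. Ammer, K. Tent. On the model theory of open generalized polygons. Preprint, 2023.
2. F. Baader, K. U. Schulz. On the combination of symbolic constraints, solution domains, and constraint solvers. CP 1995.
3. R. Backofen, G. Smolka. A complete and recursive feature theory. ACL 1993.
4. D. Carolillo, Y. Jia, B. Khoussainov, R. Sklinos. Model theory of term algebras revisited. arXiv:2602.01819.
5. H. Comon. Complete axiomatizations of some quotient term algebras. *Theoret. Comput. Sci.*, 1993.
6. M. Gabbay, A. Pitts. A new approach to abstract syntax with variable binding. *Formal Aspects Comput.*, 2002.
7. T. Hakak, Y. Zohar, A. Reynolds, C. Barrett, C. Tinelli. Automated reasoning with nested datatypes. SMT 2026, arXiv:2606.30888.
8. T. Hyttinen, G. Paolini. First-order model theory of free projective planes. *Ann. Pure Appl. Logic*, 2021.
9. N. Jeannerod, R. Treinen. Deciding the first-order theory of an algebra of feature trees with updates. IJCAR 2018.
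10. Y. Jia, H. T. Koh, B. Khoussainov. Almost free algebras: from the word problem to elimination of quantifiers. arXiv:2604.23967.
11. S. Kepser. *Combination of Constraint Systems*. PhD thesis, LMU München, 1998.
12. B. Kim, A. Pillay. Simple theories. *Ann. Pure Appl. Logic*, 1997.
13. V. Kuncak, M. Rinard. Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic. CADE 2007.
14. A. I. Mal'cev. Axiomatizable classes of locally free algebras of various types. In *The Metamathematics of Algebraic Systems*, 1971.
15. J. Marcinkowski. The ∃\*∀\* part of the theory of ground term algebra modulo an AC symbol is undecidable. *Inform. Comput.*, 2002.
16. G. Paolini, D. E. Quadrellaro. On the model theory of open incidence structures: the rank 2 case. arXiv:2411.10792.
17. T. Rybina, A. Voronkov. A decision procedure for term algebras with queues. *ACM Trans. Comput. Logic*, 2001.
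18. K. U. Schulz. Makanin's algorithm for word equations: two improvements and a generalization. IWWERT 1990.
19. R. Treinen. A new method for undecidability proofs of first order theories. *J. Symbolic Comput.*, 1992.
20. R. Treinen. Feature constraints with first-class features. MFCS 1993.
21. R. Treinen. Feature trees over arbitrary structures. In *Specifying Syntactic Structures*, 1997.
22. F. Zaiser, C.-H. L. Ong. The extended theory of trees and algebraic (co)datatypes. arXiv:2005.06659.
23. T. Zhang, H. Sipma, Z. Manna. Decision procedures for queues with integer constraints. FSTTCS 2005.

# Appendix

Appendix A collects common tools. Theorem 7(b) is proved in Appendix B, and Theorem 7(a) in Appendix C. Theorems 9 and 11 are proved in Appendices D and E.

## A Preparations

Fix a container $M$ and a declaration. For each element sort $\alpha$, add a sort $\beta_\alpha$ of *bodies*. These are the formal expressions $\hat c(\bar a)$, where $c$ is a constructor of $\alpha$. Add the functions $\hat c$ as well, and call the result $M^+$.

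**Lemma 14.** *$M^+$ is a container, and $\mathrm{Th}(M^+)$ reduces to $\mathrm{Th}(M)$. If $M$ has no random access, neither has $M^+$.*

*Proof.* A body is definable from its arguments and has the same support. Once a constructor is fixed for each free body variable, a formula translates effectively into a $\Sigma$-formula about the arguments. Quantifiers over bodies become finite case distinctions. A sufficiently long chain in $M^+$ has a long subchain whose keys all use the same constructors. This subchain is a chain in $M$ for one of finitely many translations. ∎

An NDT structure is the same as a family of bijections $u:\alpha\to\beta_\alpha$ for which "$y$ occurs in $u(x)$" is well-founded. The correspondence is $u(c(\bar a))=\hat c(\bar a)$.

By König's lemma, each atom has finitely many $\prec$-descendants. So the atoms can be ordered in type $\omega$ such that $y\prec x$ implies $y<x$. We fix such an order for each NDT structure.

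**Lemma 15.** *If every element sort $\gamma$ has constructors $\mathrm{nil}:\gamma$ and $\mathrm{succ}:\gamma\to\gamma$, then the declaration has an NDT structure.*

*Proof.* We define $u$ one atom at a time, so that each body contains only earlier atoms. We alternate between an enumeration of the atoms and one of the bodies.

To add a given atom, assign it the body $\widehat{\mathrm{succ}}(y)$, where $y$ is the latest atom of its sort. Assign it $\widehat{\mathrm{nil}}$ if there is none. This body is still unused. To add a given body, first add its missing atoms. Then, if it is still unused, assign it to a new atom. ∎

The next lemma says that finitely many acyclic requirements on $u$ can be met after renaming atoms.

**Lemma 16 (Realization).** *In an NDT structure, suppose that:*

- *$S$ is a finite set of atoms closed under descendants;*
- *$x_1,\dots,x_n$ are distinct atoms outside $S$;*
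- *$b_1,\dots,b_n$ are distinct bodies of matching sorts outside $u(S)$, and $x_j$ does not occur in $b_i$ for $j\ge i$;*
- *$Z$ is a finite set of atoms disjoint from $S\cup\{x_1,\dots,x_n\}$;*
- *$U$ contains infinitely many atoms of each element sort.*

*Then some permutation $\pi$ fixes $S$ pointwise, maps $Z$ into $U$, and satisfies $u(\pi x_i)=\pi b_i$ for all $i$.*

*Proof.* Enlarge $Z$ to contain all atoms of the $b_i$ outside $S\cup\{x_1,\dots,x_n\}$. We build a finite injection $\pi$, starting with the identity on $S$.

Call an untreated $x_i$ *ready* if $\pi$ is defined on the support of $b_i$. Then $\pi b_i$ is determined. While some $x_i$ is ready, put $\pi x_i=u^{-1}(\pi b_i)$. When none is ready, treat some $z\in Z$. Send it to an atom of $U$ that is neither in the current range nor a descendant of an atom in it. The hypothesis on occurrences ensures that every $x_i$ is eventually treated.

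We check that each $\pi x_i$ is new. It differs from earlier values $\pi x_j$ because $b_i\ne b_j$. It is not in $S$ because $\pi$ fixes $u(S)$ pointwise and $b_i\notin u(S)$.

Now let $z$ be the last member of $Z$ treated so far, if there is one. The atom $x_i$ was not ready before $z$ was treated. So $b_i$ contains $z$ or some $x_j$ treated after $z$. By induction, $\pi z$ is a proper descendant of $\pi x_i$. Hence $\pi x_i$ differs from $\pi z$ and, by the choice of $\pi z$, from all values assigned before $\pi z$.

Finally, extend $\pi$ to a permutation. ∎

## B Undecidability

Let $\rho(x;\bar k;\bar a)$ witness random access, with $x$ of sort $\alpha$. Declare nil and succ for every element sort. Give $\alpha$ two more constructors, $\mathrm{pair}(y,z)$ and $\mathrm{cell}(\bar k,p,r)$, where $y,z,p,r$ have sort $\alpha$. Let $N$ be given by Lemma 15.

The solution set of $\rho(x;\bar k;\bar a)$ is finite or cofinite. It is therefore finite exactly when
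$$\mathrm{Fin}(\bar k,\bar a):=\exists y\,\forall z\ \neg\rho(\mathrm{pair}(y,z);\bar k;\bar a)$$
holds. Define
$$\mathrm{Mem}(p;\bar a):=\exists\bar k,r\ \big(\mathrm{Fin}(\bar k,\bar a)\wedge\rho(\mathrm{cell}(\bar k,p,r);\bar k;\bar a)\big).$$
We claim that, as $\bar a$ varies, Mem defines exactly the finite sets of atoms of sort $\alpha$.

A witnessing cell lies in a finite set that is $\Sigma$-definable from $\bar k,\bar a$, so it occurs in $\bar k$ or in $\bar a$. By well-foundedness it does not occur in $\bar k$. Thus it occurs in $\bar a$, and the set defined by Mem is finite.

Conversely, let $p_1,\dots,p_n$ be distinct, and let $S$ consist of them and their descendants. Take a chain of length $n$. After a permutation, no atom of $S$ occurs in it. Take a further new atom $r$, and put $b_i=\widehat{\mathrm{cell}}(\bar k_i,p_i,r)$. These bodies are distinct, and they lie outside $u(S)$ because they contain $r$.

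Let $Z$ consist of $r$ and all atoms occurring in the chain other than the $x_i$. Let $U$ be the set of atoms that are not cells. Lemma 16 gives a permutation $\pi$ with $\pi x_i=\mathrm{cell}(\pi\bar k_i,p_i,\pi r)$. Since $\pi$ is an automorphism of $M$, $\mathrm{Mem}(p_i;\pi\bar a)$ holds for all $i$. The $\pi x_i$ are the only cells occurring in $\pi\bar a$, so there are no other members.

Using Mem and pair, we can quantify over finite relations on $\alpha$. An atom is a numeral $\mathrm{succ}^n(\mathrm{nil})$ exactly when it lies in a finite set each of whose members is nil or the successor of a member. Addition and multiplication of numerals are defined by the existence of finite tables obeying their recursion equations. This proves Theorem 7(b). ∎

## C Decidability

Assume that $M$ has no random access, and let $N$ be an NDT structure over $M$. By Lemma 14 we may work with $M^+$. In this appendix $\Sigma$ denotes the signature of $M^+$, and $T=\mathrm{Th}(M^+)$. *Types, elementary maps, definability and algebraicity refer to $\Sigma$ alone.*

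**Roadmap.** We first study the atoms in models of $T$ (C.1), and give axioms $T^*$ that hold in $N$ (C.2). We then define a closure operator (C.3) and show how to enlarge closed sets in a controlled way (C.4). A back-and-forth argument between closed sets (C.5) shows that $T^*$ decides every sentence about $N$ (C.6).

### C.1 Readers

A *reader* is a $\Sigma$-formula $\rho(x;\bar w)$, with $x$ of an element sort, that has finitely many solutions in $M^+$ for every $\bar w$. In a model of $T$, let $\mathrm{at}(C)$ be the set of atoms algebraic over $C$.

**Lemma 17.** *For every formula $\varphi(x;\bar w)$ with $x$ of an element sort, the finite solution sets of $\varphi$ in $M^+$ have bounded size. Thus $\exists^\infty x\,\varphi$ is expressed by a $\Sigma$-formula. In every model of $T$:*

*(a) $\mathrm{at}(C)$ is the set of solutions of readers with parameters in $C$.*

*(b) If $x\notin\mathrm{at}(\bar w)$, then $\varphi(x;\bar w)\leftrightarrow\exists^\infty x'\varphi(x';\bar w)$. So all atoms of one sort outside $\mathrm{at}(C)$ have the same type over $C$.*

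*(c) $\mathrm{at}(C\cup Y)=\mathrm{at}(C)\cup Y$ for every set $Y$ of atoms.*

*Proof.* A finite solution set of size $n$ is a chain of length $n$ with empty keys. This gives the bound, so readers have finitely many solutions in every model of $T$. Conversely, $\varphi\wedge\exists^{\le r}x\,\varphi$ is always a reader, which proves (a). For (b), the formula $\neg(\varphi\leftrightarrow\exists^\infty x\,\varphi)$ is a reader.

For (c), let $\rho(x;\bar w,y)$ be a reader, with $y$ of an element sort. In $M^+$, every solution of $\exists y\,(y\ne x\wedge\rho(x;\bar w,y))$ occurs in $\bar w$. So this formula is a reader too. This removes the parameters from $Y$ one at a time. ∎

Let $w=\rho_1\cdots\rho_r$ be a word of readers $\rho_i(x;\bar k;\bar a)$ with common variables $\bar a$. For a formula $\varphi(\bar a)$, possibly with parameters, put
$$\Diamond_w\varphi:=\exists\bar k_1\exists^\infty x_1\dots\exists\bar k_r\exists^\infty x_r\,\exists\bar a\,\Big(\varphi(\bar a)\wedge\bigwedge_i\rho_i(x_i;\bar k_i;\bar a)\Big).$$
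Call $x_i$ *generic* if it is not algebraic over the parameters of $\varphi$ together with $\bar k_1,x_1,\dots,x_{i-1},\bar k_i$. The following hold in every model of $T$.

- **(W1)** If the matrix has a solution in which every $x_i$ is generic, then $\Diamond_w\varphi$ holds. If $\Diamond_w\varphi$ holds, witnesses can be chosen from left to right, using any generic $x_i$. Both follow from Lemma 17(b).
- **(W2)** $\Diamond_w\varphi$ stays true if $\varphi$ is weakened or letters are deleted from $w$.
- **(W3)** For every reader $\rho$, the sentence $\Diamond_{\rho^n}\top$ is false for some $n$. Otherwise, choosing fresh witnesses in $M^+$ gives chains of every length.

### C.2 The axioms

The declaration is recursive, so each sort $\beta_\alpha$ contains a body with nonempty support. This body is definable from its support. By symmetry we obtain a definable function $t_\alpha$ into $\beta_\alpha$. Its domain is the set of tuples $\bar w$ of distinct atoms of certain fixed sorts, of length at least one. The atoms occurring in $t_\alpha(\bar w)$ are exactly the entries of $\bar w$. We omit the subscript.

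An atom $y$ is a *filler* if $u(y)=t(\bar w)$ for some $\bar w$. The entries of $\bar w$ are its *children*. The body $u(y)$ is definable from the children. The children lie in $\mathrm{at}(u(y))$, since "$x$ is an entry of some $\bar w$ with $t(\bar w)=b$" is a reader.

A *path from $a$ above $s$* is a sequence of atoms $y_0,\dots,y_l$ such that $y_0>s$, $y_0$ occurs in $a$, and each $y_{j+1}$ occurs in $u(y_j)$. The value $a$ is *$n$-padded above $s$* if, for every such path with $l\le n$:

- $y_l$ is a filler and $y_l>s$;
- if $l\ge1$, then $y_l$ does not occur in $a$.

The theory $T^*$ is written in $\Sigma$ with additional symbols for $u$, for $<$ and for "occurs in". Its axioms are as follows.

- **(A1)** $T$ holds, and each $u:\alpha\to\beta_\alpha$ is a bijection.
- **(A2)** $<$ is a strict linear order of the atoms, in which each element sort is unbounded. The atoms occurring in any one value are bounded. Those occurring in $u(x)$ are less than $x$.
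- **(A3)** Two atoms of one sort that do not occur in $\bar w$ satisfy the same $\Sigma$-formulas over $\bar w$. The only atom occurring in an atom $x$ is $x$ itself. The atoms occurring in $t(\bar w)$ are the entries of $\bar w$.
- **(A4)** Let $n\in\mathbb N$, and let $\Theta(a,\bar z,s)$ be a finite conjunction of formulas $\forall\bar y\le s\ \theta(a,\bar z,\bar y,u\bar y)$, where $\theta$ is a $\Sigma$-formula and $\bar y$ may be empty. If all atoms occurring in $\bar z$ are at most $s$ and some $a$ satisfies $\Theta$, then some $a$ satisfying $\Theta$ is $n$-padded above $s$.

**Lemma 18.** *$N$, with its bodies, its order and its occurrence relation, satisfies $T^*$.*

*Proof.* Only (A4) needs an argument. Let $a$ satisfy $\Theta$. The set $S=\{y:y\le s\}$ is finite and closed under descendants.

For each atom outside $S$ that occurs in $a$, form a tree of height $n+1$ with that atom as root. All other nodes are distinct new atoms. The children of each node of depth at most $n$ form a tuple $\bar w$ suitable for $t$, and we prescribe the body $t(\bar w)$ for that node. These bodies are distinct and lie outside $u(S)$, because their supports are nonempty, disjoint and outside $S$.

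List children before parents and apply Lemma 16. The value $\pi a$ is $n$-padded above $s$. It satisfies $\Theta$ because $\pi$ fixes $\bar z$, $S$ and $u(S)$ pointwise. ∎

From now on we work in $\aleph_1$-saturated models of $T^*$. By (A2) and (A3),
$$\text{every atom of }\mathrm{at}(C)\text{ occurs in a member of }C.\tag{1}$$

### C.3 Closed sets

A finite set $Y$ of atoms is *confined over* $C$ if $Y\subseteq\mathrm{at}(C\cup uY)$. Finite unions of confined sets are confined. Let $K(C)$ be the union of all sets confined over $C$. It contains $\mathrm{at}(C)$. Put
$$\mathrm{cl}(C)=C\cup K(C)\cup uK(C),$$
and call $C$ *closed* if $\mathrm{cl}(C)=C$. In the example of the introduction, $\{h(a)\}$ is confined over $\{b\}$.

A *scheme* is a formula $\delta(\bar y;\bar z)=\bigwedge_j\rho_j(y_j;u\bar y;\bar z)$, with one reader $\rho_j$ for each entry of $\bar y$. The sets confined over $C$ are exactly the sets of entries of solutions of schemes with parameters in $C$.

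**Lemma 19.**

*(a) The empty set and every set $\mathrm{cl}(C)$ are closed.*

*(b) A scheme has finitely many solutions for each value of $\bar z$. Hence the closure of a countable set is countable.*

*(c) If $C$ is closed, every finite set $X$ of atoms outside $C$ has an enumeration $x_1,\dots,x_n$ with $x_i\notin\mathrm{at}(C\cup\{ux_1,\dots,ux_i\})$.*

*(d) If $C$ is closed and $u(x)\in C$, then $C\cup\{x\}$ is closed.*

*Proof.* (a) The greatest member of a nonempty $Y$ does not occur in $uY$. By (1), $Y$ is not confined over $\emptyset$.

Let $Y$ be confined over $\mathrm{cl}(C)$. Then $Y\subseteq\mathrm{at}(C\cup Y_0\cup uY_0\cup uY)$ for some $Y_0$ confined over $C$. By Lemma 17(c), $Y\cup Y_0$ is confined over $C$.

(b) Suppose there is an infinite sequence of distinct solutions. Pass to a subsequence in which each coordinate is either constant or takes pairwise distinct values. Let $J\neq\emptyset$ be the set of nonconstant coordinates. Pass to a further subsequence in which the greatest entry among the coordinates in $J$ always has the same coordinate $j$.

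Take any $n$ of these solutions, ordered so that $y_j^1<\dots<y_j^n$, and put $\bar k_l=(uy_i^l)_{i\in J}$. All atoms occurring in $\bar k_1,y_j^1,\dots,y_j^{l-1},\bar k_l$ are less than $y_j^l$. So $y_j^l$ is generic by (1).

Regroup the parameters of $\rho_j$. The coordinates in $J$ form the key, and the remaining parameters, which are constant along the sequence, form $\bar a$. By (W1), $\Diamond_{\rho_j^n}\top$ holds for all $n$. This contradicts (W3).

(c) A nonempty $X$ is not confined over $C$, so some $x\in X$ lies outside $\mathrm{at}(C\cup uX)$. Put it last and continue by induction.

(d) If $Y$ is confined over $C\cup\{x\}$, then $Y\setminus\{x\}$ is confined over $C$ by Lemma 17(c). ∎

### C.4 Controlled extensions

A *padding* is a countable set of fillers that contains the children of its members. The next lemma is the main step. It shows that any type over a closed set can be realized so that the only new atoms in the closure are fillers.

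**Lemma 20.** *Let $C$ be countable and closed, and let $p$ be a complete type in one variable over $C$. There are a realization $a$ of $p$ and a padding $P$ disjoint from $C$ such that $C\cup\{a\}\cup P\cup uP$ is closed and no child of a member of $P$ lies in $\mathrm{at}(C\cup\{a\})$.*

*Proof.* **Step 1. Choosing maximal words.** Say that a word $w$ *fits* if $\Diamond_w\varphi$ holds for every $\varphi\in p$. The empty word $w_0$ fits. Enumerate all readers $\rho_j(x;\bar k;a)$, $j\ge1$, where $a$ is the variable of $p$. Put $w_j=\rho_j^{\,r}w_{j-1}$, with $r$ maximal such that this word fits. The maximum exists by (W2) and (W3).

The word $\rho_jw_j$ does not fit. Choose $\varphi_j\in p$ with $\neg\Diamond_{\rho_jw_j}\varphi_j$, and define
$$\rho_j^p(x;\bar k):=\Diamond_{w_j}\big(\varphi_j(a)\wedge\rho_j(x;\bar k;a)\big).$$
This formula has parameters in $C$, and $a$ is bound in it. The choice of $\varphi_j$ says that $\neg\exists\bar k\,\exists^\infty x\,\rho_j^p(x;\bar k)$. Hence
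$$\rho_j^p(x;\bar k)\ \text{ implies }\ x\in\mathrm{at}(C\cup\bar k).\tag{2}$$

**Step 2. Choosing $a$.** By saturation, some atom $s$ bounds all atoms occurring in $C$. We claim that some $a$ satisfies the following conditions:

1. $a$ realizes $p$;
2. $\forall x,\bar y\le s\ \big(\rho_j(x;\bar k;a)\to\rho_j^p(x;\bar k)\big)$, for every $j$ and every tuple $\bar k$ made of terms $u(y_i)$ and members of $C$;
3. $a$ is $n$-padded above $s$ for every $n$.

By saturation, it suffices to satisfy finitely many of these formulas. By (A4), we may then ignore the third condition. So fix $l$ and a formula $\varphi\in p$ that implies $\varphi_1,\dots,\varphi_l$. We satisfy $\varphi$ and the second condition for all $j\le l$.

The formula $\Diamond_{w_l}\varphi$ holds. Choose its witnesses from left to right, taking each $x_i$ above $s$ and above all atoms occurring in earlier witnesses. This is possible by (A2), (1) and (W1). The last witness is a value $a$ satisfying $\varphi$.

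Suppose that $\rho_j(x;\bar k;a)$ holds, where $j\le l$ and only atoms at most $s$ occur in $x,\bar k$. By (1), each $x_i$ remains generic when $x,\bar k$ are added as parameters. So the same witnesses establish $\Diamond_{w_l}(\varphi\wedge\rho_j(x;\bar k;a))$. Since $w_j$ is a suffix of $w_l$, (W2) gives $\rho_j^p(x;\bar k)$. This proves the claim.

**Step 3. Computing the closure.** Let $Y$ be confined over $C\cup\{a\}$. Split it into $Y_0=\{y\in Y:y\le s\}$ and $Y_1=Y\setminus Y_0$.

By (1), each $y\in Y_1$ occurs in $a$ or in $u(y')$ for some greater $y'\in Y_1$. By downward induction, $y$ is the end of a path from $a$ above $s$. So $y$ is a filler, and its children are above $s$ and do not occur in $a$.

Let $W$ be the set of all these children. The members of $uY_1$ are definable from $W$. By Lemma 17(c),
$$Y_0\subseteq\mathrm{at}(C\cup\{a\}\cup uY_0)\cup W.$$
The sets $Y_0$ and $W$ are disjoint. The second condition and (2) now give $Y_0\subseteq\mathrm{at}(C\cup uY_0)$. Since $C$ is closed, $Y_0\subseteq C$.

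Put $P=K(C\cup\{a\})\setminus C$. Then $\mathrm{cl}(C\cup\{a\})=C\cup\{a\}\cup P\cup uP$. We have shown that the members of $P$ are fillers whose children occur neither in $C$ nor in $a$. These children are algebraic over the closure, so they lie in $P$. By (1), they are not in $\mathrm{at}(C\cup\{a\})$. ∎

Call a countable set $F$ *tidy* if it contains $u(x)$ for each of its atoms $x$, and there is a padding $P$ disjoint from $F$ such that:

- $F\cup P\cup uP$ is closed;
- no child of a member of $P$ lies in $\mathrm{at}(F)$.

Countable closed sets are tidy, with $P=\emptyset$.

**Lemma 21.** *Let $F$ be tidy.*

*(a) Every complete type over $F$, in one variable not of an element sort, has a realization $b$ such that $F\cup\{b\}$ is tidy.*

*(b) If $x\notin F$ and $u(x)\in F$, then $x\notin\mathrm{at}(F)$ and $F\cup\{x\}$ is tidy.*

*Proof.* Let $P$ witness tidiness. Put $E=F\cup P\cup uP$, and let $W\subseteq P$ be the set of children of members of $P$.

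(a) Take any realization $b_0$, and a copy of $W$ consisting of distinct atoms outside $\mathrm{at}(F\cup\{b_0\})$. By Lemma 17(b) and (c), the map that fixes $F$ and sends this copy to $W$ is elementary. Extending it to $b_0$ gives a realization $b_1$ with $W\cap\mathrm{at}(F\cup\{b_1\})=\emptyset$.

Apply Lemma 20 to the type of $b_1$ over $E$, obtaining $b$ and a padding $P_1$. Then $P\cup P_1$ witnesses that $F\cup\{b\}$ is tidy.

(b) If $x$ were in $P$, its children would lie in $\mathrm{at}(u(x))\subseteq\mathrm{at}(F)$. So $x\notin P$, and hence $x\notin E$. Since $E$ is closed, $x\notin\mathrm{at}(F)$. By Lemma 19(d), $E\cup\{x\}$ is closed. Finally, $\mathrm{at}(F\cup\{x\})=\mathrm{at}(F)\cup\{x\}$ is disjoint from $W$. ∎

### C.5 Back and forth

Let $\mathcal A$ and $\mathcal B$ be $\aleph_1$-saturated models of $T^*$. A *match* is an elementary bijection $f$ between countable closed subsets of $\mathcal A$ and $\mathcal B$ that commutes with $u$. That is, $f(ux)=u(fx)$ for every atom $x$ in its domain.

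**Lemma 22.** *Let $f$ be a match with domain $C$, and let $a\in\mathcal A$. Then $f$ extends to a match with domain $D=\mathrm{cl}(C\cup\{a\})$.*

*Proof.* **Step 1. Finite approximations.** Let $X$ be a finite set of atoms of $D\setminus C$, containing $a$ if $a$ is an atom outside $C$. We extend $f$ to an elementary map $g$ on $C\cup X\cup uX\cup\{a\}$ that commutes with $u$ and has a tidy image.

Enumerate $X$ as in Lemma 19(c), and treat $x_1,x_2,\dots$ in turn. First extend the map to $u(x_i)$ by Lemma 21(a). By Lemma 17(c), $x_i$ is not algebraic over the current domain.

Let $x'=u^{-1}(g(ux_i))$. This atom is not in the current image, since $x'=g(y)$ would give $g(uy)=g(ux_i)$ and so $y=x_i$. By Lemma 21(b), $x'$ is not algebraic over the image, and adding it keeps the image tidy. By Lemma 17(b), setting $g(x_i)=x'$ keeps the map elementary.

At the end, if $a$ is not an atom, add it by Lemma 21(a).

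**Step 2. Large approximations create no new solutions.** Fix a scheme $\delta=\bigwedge_j\rho_j(y_j;u\bar y;\bar z)$ and parameters $\bar d$ from $C\cup\{a\}$. We show that, for all sufficiently large $X$, every solution of $\delta(\bar y;g\bar d)$ is the $g$-image of a solution of $\delta(\bar y;\bar d)$.

For a nonempty set $J$ of coordinates, let $\rho_j^J(y;(k_i)_{i\notin J};\bar z)$ say the following: there are tuples $\bar w_i$, for $i\in J$, none containing $y$, such that $\rho_j(y;\bar k;\bar z)$ holds with $k_i=t(\bar w_i)$ for $i\in J$. In $M^+$, every solution $y$ of this formula occurs in $(k_i)_{i\notin J}$ or in $\bar z$. So it is a reader.

For $m\in J$, form the scheme
$$\delta^{J,m}:=\bigwedge_{j\notin J\text{ or }j=m}\rho_j^J\big(y_j;(uy_i)_{i\notin J};\bar z\big)$$
in the variables $(y_j)_{j\notin J}$ and $y_m$. It does not mention $u(y_m)$. By Lemma 19(b), these finitely many schemes have finitely many solutions over $\bar d$, and all their entries lie in $D$. Take $X$ so large that $C\cup X$ contains all these entries.

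Let $F$ be the image of $g$, with padding $P$. Let $\bar y$ solve $\delta(\bar y;g\bar d)$ in $\mathcal B$. Since $F\cup P\cup uP$ is closed, every $y_j$ lies in $F\cup P$. Put $J=\{j:y_j\in P\}$. If $J$ is empty, then $g^{-1}\bar y$ solves $\delta(\bar y;\bar d)$, as required.

Otherwise, choose $m\in J$ with $y_m$ greatest. No $y_j$ with $j\notin J$ is a child of a $y_i$ with $i\in J$, because those children lie in $P$. Nor is $y_m$ such a child, by maximality. So $(y_j)_{j\notin J}$ and $y_m$ satisfy $\delta^{J,m}$ over $g\bar d$.

Put $e_j=g^{-1}(y_j)$ for $j\notin J$. These atoms satisfy, over $\bar d$, the conjuncts of $\delta^{J,m}$ with $j\notin J$. Hence every solution of the reader
$$\rho_m^J\big(y;(ue_i)_{i\notin J};\bar d\big)$$
completes them to a solution of $\delta^{J,m}$, and so lies in $C\cup X$.

Thus this finite solution set is contained in the domain of $g$. Since $g$ is elementary, the corresponding solution set in $\mathcal B$ is contained in $F$. But it contains $y_m\in P$, a contradiction.

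**Step 3. Passing to the limit.** Consider the following requirements on an extension $h:D\to\mathcal B$ of $f$:

- $h$ is elementary and commutes with $u$;
- for every scheme $\delta$ and every $\bar d$ from $C\cup\{a\}$, each solution of $\delta(\bar y;h\bar d)$ is the image of one of the finitely many solutions of $\delta(\bar y;\bar d)$.

These are first-order conditions on countably many unknowns, with countably many parameters. Steps 1 and 2 satisfy any finitely many of them. By saturation, such an $h$ exists. It maps solutions of schemes to solutions, and by the second requirement it reaches all of them. So its image is $\mathrm{cl}(fC\cup\{ha\})$, and $h$ is a match. ∎

### C.6 Proof of Theorem 7(a)

The empty map is a match, because $T$ is complete and $\emptyset$ is closed. By Lemma 22 and symmetry, the matches form a back-and-forth system. They preserve $\Sigma$-formulas and, in both directions, the relation $u(x)=b$. Hence they preserve all formulas in $\Sigma\cup\{u\}$.

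Every model has an $\aleph_1$-saturated elementary extension. So $T^*$ proves or refutes each sentence in $\Sigma\cup\{u\}$. By Lemma 18, its answer is the truth value in $N$. The axioms of $T^*$ are computable from $T$, so a search for proofs decides $\mathrm{Th}(N)$ with an oracle for $\mathrm{Th}(M)$.

For the normal form, call a formula *basic* if it has the form $\exists\bar y\,\varphi(\bar z,\bar y,u\bar y)$, with $\varphi$ a $\Sigma$-formula. Suppose that $\bar d\in\mathcal A$ and $\bar d'\in\mathcal B$ satisfy the same basic formulas. By saturation, $\bar d\mapsto\bar d'$ extends to an elementary map on $\mathrm{cl}(\bar d)$ that commutes with $u$.

Each scheme has the same finite number of solutions over $\bar d$ and over $\bar d'$, since having at least $r$ solutions is a basic property. So the image of the map is $\mathrm{cl}(\bar d')$, and the map is a match. Thus $\bar d$ and $\bar d'$ satisfy the same formulas in $\Sigma\cup\{u\}$.

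By compactness, every such formula is equivalent modulo $T^*$ to a Boolean combination of basic formulas. Distinguishing cases on the constructors of $\bar y$ and removing bodies as in Lemma 14 gives the stated form. ∎

## D The Quantifier-Free Case

By induction on its prefix, a freshness sentence is true exactly when its matrix has a solution in which no $\exists^\infty$-variable occurs in the value of an earlier variable.

**From NDT formulas to freshness sentences.** For each argument of a tester or selector, guess its constructor and name its fields. Replace misapplied selectors by new variables, subject to functional consistency. Flattening then gives a formula
$$\psi\wedge\bigwedge_{i\le n}x_i=c_i(\bar a_i),$$
where $\psi$ is a quantifier-free $\Sigma$-formula and all the variables $x_i,\bar a_i$ are distinct.

Guess which $x_i$ are equal. Reject if two equal ones have different constructors. Otherwise keep one constructor equation from each class, and add the resulting equalities to $\psi$. For the remaining equations, add $\bar a_i\ne\bar a_j$ to $\psi$ whenever $i\ne j$ and $c_i=c_j$. Guess an order of these equations, renumber them, and output
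$$\exists\bar a_1\exists^\infty x_1\dots\exists\bar a_n\exists^\infty x_n\,\exists\bar v\ \psi,$$
where $\bar v$ lists the other variables.

A solution in $N$ makes this sentence true for the guess that orders the $x_i$ by $<$. Conversely, a witness for the sentence satisfies the hypotheses of Lemma 16, with $S=\emptyset$ and $b_i=\hat c_i(\bar a_i)$. The resulting permutation turns it into a solution in $N$.

**From freshness sentences to NDT formulas.** Fix an element sort $\alpha$. Declare nil, succ and $\mathrm{up}:\alpha\to\gamma$ for every element sort $\gamma$. Declare $\mathrm{link}:\sigma\times\alpha\to\alpha$ for every sort $\sigma$. Lemma 15 gives an NDT structure.

Given $Q_1v_1\dots Q_rv_r\,\psi$, take new variables $y_0,\dots,y_r$. Conjoin to $\psi$ the equations $y_i=\mathrm{link}(v_i,y_{i-1})$. When $Q_i=\exists^\infty$, also conjoin $v_i=\mathrm{up}(y_{i-1})$.

In any solution, every atom occurring in $v_1,\dots,v_{i-1}$ is a proper descendant of such a $v_i$. So the sentence is true. Conversely, take a witness for the sentence and assign distinct new atoms to the $y_i$. List the equations by increasing $i$, with up before link. Lemma 16 applies and gives a solution. This proves Theorem 9. ∎

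## E Proof of Theorem 11

For each container we give computable axioms that it satisfies. We prove them complete by a back-and-forth argument between $\aleph_1$-saturated models, and then bound the chains.

### E.1 Linear combinations

**Axioms.** There are infinitely many atoms. The vectors form a torsion-free $R$-module $V$. For $n\in R$ and distinct atoms $y_l$, the sum $\sum c_l[y_l]$ lies in $nV$ only if all $c_l\in nR$. The case $n=0$ is included.

Let $H_X$ be the span of $\{[y]:y\in X\}$, and let $H$ be the span of all $[y]$. A *good pair* $(X,W)$ consists of a countable set $X$ of atoms and a countable submodule $W\supseteq H_X$ such that
$$W\cap(H+nV)=H_X+nW\qquad\text{for all }n\in R.$$
By the axioms, such a $W$ is pure, meaning that $V/W$ is torsion-free.

**Every countable set $D$ lies in a good pair.** Let $X$ contain the atoms in $D$. Whenever $h\in H$ is congruent modulo $nV$ to a vector in the span of $D$, add to $X$ the atoms whose coefficient in $h$ is outside $nR$. The vector determines $h$ modulo $nH$, so $X$ is countable. Let $W$ be the pure closure of the span of $D$ and $H_X$.

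Suppose that $w\in W$ is congruent to $h\in H$ modulo $nV$. Write $rw=d+h_0$, with $r\ne0$, $d$ in the span of $D$, and $h_0\in H_X$. Then $d\equiv rh-h_0$ modulo $rnV$. So the coefficients of $h$ outside $X$ lie in $nR$. By purity, $w\in H_X+nW$.

**Back and forth.** The pair $(\emptyset,0)$ is good. Let $f:(X,W)\to(X',W')$ be an isomorphism of good pairs, and let $(X_1,W_1)\supseteq(X,W)$ be good.

The pair $(X_1,W\oplus H_{X_1\setminus X})$ is good. Any injection of $X_1\setminus X$ into the atoms outside $X'$ extends $f$ to this pair, with a good image. So we may assume $X_1=X$.

For every $r$, there are $e_1,\dots,e_r\in V'$ such that $\sum c_je_j\in W'+H'+nV'$ only if all $c_j\in nR$. Indeed, finitely many of these conditions involve only members of $H'$ with at most $m$ summands, for some $m$. They are met by sums of $m+1$ basis vectors on disjoint sets of atoms outside $X'$. Saturation gives the rest.

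Let $U\subseteq W_1$ be a finitely generated submodule. The quotient $(W+U)/W$ is finitely generated and torsion-free, hence free. Send lifts of a basis to $e_1,\dots,e_r$. This extends $f$ to an embedding $g$ of $W+U$ such that
$$g(w)\in H'+nV'\ \text{ only if }\ w\in H_X+nW_1.$$
By saturation, all of $W_1$ has such an embedding, and its image gives a good pair. Hence the axioms are complete.

**No random access.** Construct $X$ from a tuple $\bar d$ as above. The back-and-forth argument shows that all atoms outside $X$ have the same type over $\bar d$. By compactness, the finite solution sets of any given formula $\rho(x;\bar d)$ are therefore covered by finitely many formulas of two kinds:

1. $x$ is a specified entry of $\bar d$;
2. a specified linear combination of $\bar d$ is congruent modulo $nV$ to some $h\in H$ with at most $m$ summands, and the coefficient of $x$ in $h$ is outside $nR$.

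All these formulas have finite solution sets. By the pigeonhole principle, it suffices to bound their chains. A chain of the first kind has length at most one.

For the second kind, write the linear combination as $\kappa_i+\lambda\equiv h_i$, where $\kappa_i$ comes from $\bar k_i$ and $\lambda$ from $\bar a$. The atom $x_i$ occurs in neither $\kappa_i$ nor $\kappa_1$. So its coefficients in $h_i$, $\lambda$ and $h_1$ agree modulo $n$. Thus every $x_i$ appears in $h_1$, and the chain has length at most $m$.

### E.2 Double-ended queues

Write $q^{i,j}$ for the *core* of $q$ obtained by removing $i$ entries on the left and $j$ on the right, where $i,j\in\mathbb N$. Say that $q$ has *period* $p\ge1$ if $q^{p,0}=q^{0,p}$.

**Axioms.**

- Presburger arithmetic holds, and there are infinitely many atoms.
- Lengths are nonnegative, and the empty queue is the unique queue of length $0$.
- Both insertions are bijections from pairs of an atom and a queue onto the nonempty queues. They add one to the length, commute with each other, and agree on the empty queue.
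- For each $p\geq1$, each word $s$ of $p$ atoms and each $n\ge p$, exactly one queue of length $n$ and period $p$ begins with $s$. Its last $p$ entries are the rotation of $s$ by $n\bmod p$ places to the left.

**Back and forth.** We use countable sets that contain the empty queue and are closed under insertion, removal, end entries and length. We use the isomorphisms between them that are Presburger-elementary on the integers. Integers can be added by saturation.

Let $s,t,s',t'$ be finite words, and let $q,q'$ have nonstandard length. By cancellation, the equation $sqt=s'q't'$ reduces to equalities between atoms and one equality between cores of $q$ and $q'$. The atoms involved are letters of the four words and entries at finite distance from the ends of $q$ and $q'$. For queues of standard length, it is an equation between words. It follows that any new atom can be sent to any new atom.

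To add a queue $q$, first add its length and all entries at finite distance from its ends. If $q$ is still missing, it has nonstandard length and none of its cores is in the domain. We need a queue $q'$ with the corresponding length and end entries, with no core in the image, and with the same equalities between its cores. An equality between two differently indexed cores of $q$ says that some core has a period. There are two cases.

*Some core has a period $p$.* Replace $q$ by that core, and obtain $q'$ from the last axiom. Its end entries correspond to those of $q$. All cores of $q$ and $q'$ have period $p$, so each is determined by its length and its first $p$ entries. This gives the same equalities between cores. It also shows that a core of $q'$ in the image would put the corresponding core of $q$ in the domain.

*No core has a period.* By saturation it suffices to meet finitely many requirements. Take $q'=s\,x\,q_0\,t$. Here $s$ and $t$ are sufficiently long parts of the prescribed ends, $x$ is an atom outside the image, and $q_0$ is any queue of the remaining length. The entry $x$ rules out the finitely many periods and equalities in question.

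Hence the axioms are complete.

**No random access.** Consider the atoms that are neither entries of a tuple $\bar d$ nor at finite distance from an end of a queue in $\bar d$. The argument above shows that they all have the same type over $\bar d$.

By compactness, each formula $\rho(x;\bar d)$ has a bound $m$ with the following property. Whenever its solution set is finite, each solution is an entry of $\bar d$ or is among the first or last $m$ entries of a queue in $\bar d$. In a chain, $x_i$ does not occur in $\bar k_i$, so it occupies one of these boundedly many positions in $\bar a$. The chains for $\rho$ therefore have bounded length.

The last assertion of Theorem 11 now follows from Theorem 7(a). ∎
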